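# Optimal Consumption with Reference to Past Spending Maximum: A Corrected Verification Theorem with a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the infinite-horizon problem of Deng, Li, Pham and Yu, in which exponential utility is drawn from the difference between a nonnegative consumption rate and a fraction $\lambda\in(0,1)$ of its running maximum. The market is Black–Scholes with a positive risk premium, and the discount rate equals the positive interest rate. Their verification theorem is false as stated: in line with Kim and Wong's criticism of myopic updates of the maximum, we show that its consumption plan is strictly suboptimal for every positive initial wealth. We prove a corrected theorem over the same parameter range, for strategies that are integrable on finite horizons. The formulas change in two places: the boundary at which the maximum is raised, and one coefficient of the portfolio. The proof uses one inequality, derived from the Wiener–Hopf factorization, to reduce the problem to a pointwise maximization. It needs no HJB equation, optimal stopping problem or transversality condition.

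**Keywords.** Exponential utility · consumption running maximum · verification theorem · Wiener–Hopf factorization

## 1 Introduction

In the consumption problem of Merton [12, 13], past spending has no effect on present satisfaction. One way to give the investor a memory is to let the highest past consumption rate act as a standard of living. Dybvig [6] and Riedel [14] forbid any decline from this standard. Guasoni et al. [8] allow declines and evaluate the ratio of consumption to a power of its peak. Deng et al. [5] apply an exponential utility to $c_t-\lambda H_t$, where $H$ is the running maximum of $c$. They require only $c_t\ge0$, so consumption may fall below the reference $\lambda H_t$.

The main result of Deng et al. [5, Theorem 3.3] gives feedback controls in terms of a multiple $Y$ of the state price density. Its proof combines a piecewise solution of the dual HJB equation with long transversality estimates. The proposed rule raises the maximum as soon as doing so is profitable at the current instant. Kim and Wong [10] recently observed that such myopic rules are suboptimal, and gave a counterexample to a lemma of [8] on which they rest. They also solved a broad class of these problems through singular control and optimal stopping. In the exponential case, however, their theorem imposes $c_t\ge\lambda H_t$, which is a different problem from that of [5].

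Our aim is a short proof for the model of [5], with $0<\lambda<1$ and the discount rate equal to the interest rate. **The theorem of [5] cannot be proved as printed, because it is false.** We disprove it in Proposition 3.4 and prove its corrected form, Theorem 3.2, for every positive initial wealth and every initial reference level. The corrected theorem has a counterpart for each original assertion: the budget equation, both feedback controls, and the behavior of the maximum. It also gives uniqueness of the optimal consumption.

The argument is as follows. Let $V(y,h)$ be the conjugate of the utility when consumption is capped at $h$. One cannot maximize $V(Y_t,H_t)$ separately at each time, since $H$ must be nondecreasing. We show that the expected discounted integral of $V(Y_t,H_t)$ is at most that of $\bar V(m_t,H_t)$. Here $m$ is the running minimum of $Y$, and $\bar V$ is an explicit average of $V$. The pointwise maximizer of $\bar V(m_t,\cdot)$ is automatically nondecreasing in time, and it attains the bound. The same averaging gives the optimal wealth as a single integral, from which Itô's formula produces the portfolio.

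The tools have a history. The static budget constraint comes from the martingale method; see Cox and Huang [4]. Slicing a monotone control into levels is standard in irreversible investment, as in Baldursson and Karatzas [1], and is applied to consumption standards in Kim and Wong [10] and Jeon [9]. Representing payoffs by running extrema is the idea of Bank and El Karoui [2]. Averaging over a Wiener–Hopf factor appears in Boyarchenko [3], Surya [16], Sexton [15] and Ferrari and Salminen [7]. Our contribution is to combine these ideas in one comparison inequality and to carry out the solution under the constraint $c_t\ge0$. The proofs use only standard stochastic calculus and no result of [5] or [10].

Section 2 sets up the problem. Section 3 states the results and compares them with earlier work. Section 4 gives numerical examples, and Section 5 contains the proofs. Statement and equation numbers from [5] refer to its arXiv version.

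## 2 Market Model and Problem Formulation

Let $W$ be an $\mathbb F$-Brownian motion on a filtered probability space satisfying the usual conditions. The interest rate is $r>0$. The stock has drift $\mu>r$ and volatility $\sigma>0$, and $\kappa:=(\mu-r)/\sigma$. An investor who holds the amount $\pi_t$ in the stock and consumes at the rate $c_t$ has wealth

$$dX_t=\big(rX_t+(\mu-r)\pi_t-c_t\big)dt+\sigma\pi_t\,dW_t,\qquad X_0=x. \tag{2.1}$$

We write $(c,\pi)\in\mathcal A(x)$ if $c\ge0$ is predictable, $\pi$ is progressively measurable, $\int_0^T(c_t+\pi_t^2)dt<\infty$ a.s. for every $T$, and $X\ge0$.

Fix $\beta>0$ and $0<\lambda<1$, and let $U(z):=-e^{-\beta z}/\beta$. Given $h\ge0$, the reference process of $c$ is $H_t:=h\vee\sup_{s\le t}c_s$. As in [5, Theorem 3.3], utility is discounted at the rate $r$:

$$u(x,h):=\sup_{(c,\pi)\in\mathcal A(x)}J(c),\qquad J(c):=\mathbb E\int_0^\infty e^{-rt}U(c_t-\lambda H_t)\,dt. \tag{2.2}$$

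For $y>0$, put

$$M_t:=e^{-(r+\kappa^2/2)t-\kappa W_t},\qquad Y_t(y):=ye^{rt}M_t,\qquad m_t(y):=\min_{s\le t}Y_s(y),$$

so that $dY_t=-\kappa Y_t\,dW_t$. For a process $Z$, write

$$\langle Z\rangle:=r\,\mathbb E\int_0^\infty e^{-rt}Z_t\,dt.$$

This is the mean of $Z$ under the probability measure $re^{-rt}dt\otimes d\mathbb P$, to which "a.e." will refer.

For an admissible pair, $M_tX_t+\int_0^tM_sc_s\,ds$ is a nonnegative local martingale. Hence

$$\mathbb E\int_0^\infty M_tc_t\,dt\le x,\qquad\text{that is,}\qquad\langle Y(y)c\rangle\le rxy. \tag{2.3}$$

For $x=0$ this forces $c=0$ a.e., so we assume $x>0$.

**Remark 2.1.** In [5] the integrability condition is written with $T=\infty$. The candidate of [5] violates that condition, since $Y_t\to0$ makes its consumption rate tend to infinity. We therefore use the usual local condition.

Both conventions give the same value $u$. Indeed, take an admissible pair with $J(c)>-\infty$, cap $c$ at $n\ge h$, and set both controls to zero after time $T$. The new pair satisfies the global condition. Its utility rate is at least $U(c_t-\lambda H_t)\wedge U(0)$ before $T$, and at least $U(-\lambda n)$ afterwards. Letting $T\to\infty$ and then $n\to\infty$ recovers $J(c)$ by dominated convergence.

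## 3 Main Results

The assumptions of Section 2 remain in force. Define

$$p:=\tfrac12\Big(1+\sqrt{1+8r/\kappa^2}\Big)>1,\qquad a(h):=e^{-(1-\lambda)\beta h},\qquad A(h):=e^{\lambda\beta h}.$$

Thus $\kappa^2p(p-1)=2r$. The constants $r_1$ and $r_2$ of [5] are $p$ and $1-p$. We often omit the argument of $a$ and $A$.

### 3.1 The boundary and the optimal controls

For $y>0$ and $h\ge0$, let $V(y,h):=\max_{0\le c\le h}\big(U(c-\lambda h)-cy\big)$. The unique maximizer is the feedback function of [5],

$$c^\dagger(y,h)=\frac1\beta\Big(\ln^+\frac{A(h)}y-\ln^+\frac{a(h)}y\Big). \tag{3.1}$$

There are three regions.

*Region I*, $y\ge A$. Here $c^\dagger=0$, $V=-A/\beta$ and $V_h=-\lambda A$.

*Region II*, $a<y<A$. Here $c^\dagger=\lambda h-\frac1\beta\ln y$, $V=\frac y\beta(\ln y-1)-\lambda hy$ and $V_h=-\lambda y$.

*Region III*, $y\le a$. Here $c^\dagger=h$, $V=-a/\beta-hy$ and $V_h=(1-\lambda)a-y$.

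In one formula,

$$V_h(y,h)=(1-\lambda)a-y+(1-\lambda)(y-a)^++\lambda(y-A)^+. \tag{3.2}$$

For fixed $h$, this function of $y$ is continuous, bounded, nonincreasing and at most $a(h)$. Also $-A/\beta\le V\le0$ and $V(y,0)=-1/\beta$.

The rule of [5] raises the maximum when $V_h$ vanishes, that is, at $y=(1-\lambda)a(h)$. This overlooks that the increase is permanent and becomes costly if $Y$ later rises. To account for it, let $\xi$ be a random variable with $\mathbb P(\xi>s)=s^{-p}$ for $s\ge1$, and set

$$\bar f(y):=\mathbb E f(y\xi),\qquad \bar V(y,h):=\mathbb E\,V(y\xi,h). \tag{3.3}$$

The correct boundary is the zero set of $\bar V_h$. The next result is proved in Section 5.1.

**Proposition 3.1.** *For $h\ge0$, let $\omega(h):=1-\lambda+\lambda e^{-(p-1)\beta h}$. The equation*

$$\omega(h)\,\theta^p-p\,\theta+(p-1)(1-\lambda)=0 \tag{3.4}$$

*has a unique root $\theta(h)$ in $(0,1)$, and $\theta(h)<1-\lambda$. The function $b(h):=\theta(h)a(h)$ is continuous and decreases strictly to $0$.*

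*Let $\hat h$ be the inverse of $b$, extended by $0$ on $[b(0),\infty)$. For every $y>0$, the unique maximizer of $\bar V(y,\cdot)$ on $[h,\infty)$ is $h\vee\hat h(y)$.*

The wealth and the value will be expressed through

$$\tilde c(y,h):=(p-1)\int_1^\infty c^\dagger(ys,h)\,s^{-p}\,ds, \tag{3.5}$$

$$g(y,h):=\frac p{ry^p}\int_0^y\tilde c\big(k,h\vee\hat h(k)\big)k^{p-1}dk,\qquad v(y,h):=\frac{p-1}r\int_0^1\bar V\big(ys,h\vee\hat h(ys)\big)s^{p-2}ds. \tag{3.6}$$

For $y\ge b(h)$, define the feedback portfolio

$$\pi^\dagger(y,h):=\frac{\mu-r}{\sigma^2}\left(\frac{\psi(y/a(h))-\psi(y/A(h))}{r\beta}+p(p-1)D(h)\,y^{-p}\right), \tag{3.7}$$

where $\psi(s):=\frac p{2p-1}s^{p-1}$ for $s\le1$, $\psi(s):=1-\frac{p-1}{2p-1}s^{-p}$ for $s\ge1$, and

$$D(h):=\frac1{r(2p-1)}\int_h^\infty a(z)^p\,\theta(z)^{p-1}\big(p(1-\lambda)-(p-1)\theta(z)\big)dz. \tag{3.8}$$

We can now state the main result. Its proof is in Section 5.2.

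**Theorem 3.2 (Verification Theorem).** *Let $x>0$ and $h\ge0$. For $y>0$, put*

$$H_t^y:=h\vee\hat h\big(m_t(y)\big),\qquad c_t^y:=c^\dagger\big(Y_t(y),H_t^y\big).$$

*(i) The reference process of $c^y$ is $H^y$, and $\mathbb E\int_0^\infty M_tc_t^y\,dt=g(y,h)$. The budget equation $g(y,h)=x$ has a unique solution $y^*=y^*(x,h)$.*

*(ii) Let $Y^*:=Y(y^*)$ and $H^*:=H^{y^*}$. The controls*

$$c_t^*:=c^\dagger(Y_t^*,H_t^*),\qquad\pi_t^*:=\pi^\dagger(Y_t^*,H_t^*)$$

*are admissible and optimal. Their wealth is $X_t^*=g(Y_t^*,H_t^*)$, and $u(x,h)=v(y^*,h)+xy^*$. Every optimal strategy satisfies $c=c^*$ and $H=H^*$ a.e.*

*(iii) The process $H^*$ is continuous on $[0,\infty)$, and $Y^*\ge b(H^*)$. Almost surely, $H^*$ increases exactly at the times when $Y_t^*=b(H_t^*)$, in the sense that these times form the support of $dH^*$. The only possible jump is from $H^*_{0-}=h$ to $H_0^*=\hat h(y^*)$, and it occurs if and only if $y^*<b(h)$.*

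**Remark 3.3.** The formulas differ from those of [5, Theorem 3.3] in two places. The boundary $(1-\lambda)a(h)$ becomes $b(h)$, and the coefficient $C_6(h)$ becomes $D(h)$. Expanding (3.7) in the three regions gives [5, (3.21)] with $D-C_6$ added to each of $C_2$, $C_4$ and $C_6$.

The correction cannot be avoided. In our notation, the plan proposed in [5] is

$$H_t^\circ:=h\vee\hat h^\circ\big(m_t(y)\big),\qquad c_t^\circ:=c^\dagger\big(Y_t(y),H_t^\circ\big),\qquad\hat h^\circ(k):=\frac{\ln^+\big((1-\lambda)/k\big)}{(1-\lambda)\beta}, \tag{3.9}$$

with $y$ chosen to meet the budget.

**Proposition 3.4.** *Let $x>0$, $h\ge0$ and $y>0$. If $(c^\circ,\pi)\in\mathcal A(x)$ for some $\pi$, then $J(c^\circ)<u(x,h)$. In particular, the optimality assertion of [5, Theorem 3.3] fails for every positive initial wealth.*

**Remark 3.5.** The error lies in the proof of [5, Lemma 5.4], which asserts that

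$$U(c_t-\lambda H_t)-Y_tc_t\le V(Y_t,H_t^\circ)$$

for every admissible $c$. The definition of $V$ gives this only with $H_t$ on the right. For a counterexample, take $c\equiv0$ and $t>0$. On the event $\{H_t^\circ>h,\ Y_t\ge A(H_t^\circ)\}$, which has positive probability, the left side is $-A(h)/\beta$. The right side is the smaller number $-A(H_t^\circ)/\beta$.

Inverting $g$ gives the controls in the primal variables.

**Corollary 3.6.** *Define $x_{\rm zero}(h):=g(A(h),h)$, $x_{\rm aggr}(h):=g(a(h),h)$ and $x_{\rm lavs}(h):=g(b(h),h)$. Then $Y_t^*=y^*(X_t^*,H_t^*)$ and $X_t^*\le x_{\rm lavs}(H_t^*)$, with equality exactly when the maximum increases.*

*Consumption is zero when $X_t^*\le x_{\rm zero}(H_t^*)$, equals $H_t^*$ when $X_t^*\ge x_{\rm aggr}(H_t^*)$, and equals $\lambda H_t^*-\frac1\beta\ln Y_t^*$ in between. Moreover,*

$$\pi_t^*=p\,\frac{\mu-r}{\sigma^2}\Big(X_t^*-\frac{\tilde c(Y_t^*,H_t^*)}r\Big)>0.$$

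### 3.2 Comparison with related works

The closest work is Kim and Wong [10], who were first to point out that myopic updates are suboptimal. They treat more general utilities and discount rates than we do. For exponential utility, their Definition 2.1 and Corollary 3.6 require $c_t\ge\lambda H_t$, $h>0$ and $x>\lambda h/r$. Their boundary equation (3.10) has the same form as $\bar V_h=0$. Under their constraint it gives a constant ratio, which is the limit $\theta(\infty)$ of ours.

| | Constraint | The maximum rises when $Y_t/a(H_t)$ equals |
|---|---|---|
| Deng et al. [5] | $c_t\ge0$ | $1-\lambda$ (not optimal) |
| Kim and Wong [10, Corollary 3.6] | $c_t\ge\lambda H_t$ | $\theta(\infty)$ |
| Theorem 3.2 | $c_t\ge0$ | $\theta(H_t)$ |

The proof in [10] solves an optimal stopping problem for each level of the maximum and checks that the optimal times come from one monotone process. It then establishes regularity and strict convexity of the dual value function, identifies its derivative with the cost of the plan, and applies martingale representation.

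We share with [10] the slicing into levels and the elementary check that the candidate $H^y$ is the running maximum of $c^y$. The stopping problems are replaced by the observation that a minimum over $[\tau,t]$ is at least the minimum over $[0,t]$. The cost of the plan is computed directly, so the dual value function is never differentiated and no martingale representation is needed. Each level involves only bounded functions of $y$, which is why the transversality estimates of [5] disappear.

## 4 Numerical Examples

If $r=\kappa^2$, then $p=2$ and (3.4) is quadratic, with

$$\theta(h)=\frac{1-\lambda}{1+\sqrt{\lambda(2-\lambda)-\lambda(1-\lambda)e^{-\beta h}}}.$$

For $\lambda=1/2$, this ratio decreases from $0.293$ at $h=0$ to $0.268$ as $h\to\infty$. The myopic ratio is $0.5$.

Next take the parameters of [5, Figure 1]: $r=0.05$, $\mu=0.1$, $\sigma=0.25$, $\beta=1$ and $\lambda=0.5$. Then $p\approx2.158$ and $\theta(1)\approx0.289$. At the value of the running minimum for which the optimal rule raises the maximum to $1$, rule (3.9) has already raised it to about $2.09$.

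## 5 Proofs of Main Results

### 5.1 Proof of Proposition 3.1

Let $F(\theta,h)$ be the left side of (3.4). Since $\omega\le1$, we have $F_\theta<0$ for $0<\theta<1$. Also $F(0,h)>0$ and

$$F(1-\lambda,h)=\omega(h)(1-\lambda)^p-(1-\lambda)<0.$$

This gives the unique root and its bound. The root is continuous in $h$ by the implicit function theorem, and it decreases because $\omega$ does. The claims about $b$ follow.

We have $\mathbb E\xi=p/(p-1)$, and $\mathbb E(y\xi-K)^+=y^pK^{1-p}/(p-1)$ for $K\ge y$. Therefore (3.2) gives

$$\bar V_h(y,h)=\frac{a(h)}{p-1}\,F\Big(\frac y{a(h)},h\Big)\qquad\text{for }y\le a(h).$$

For $y>a(h)$ we have $\bar V_h(y,h)<0$, because $V_h<0$ in Regions I and II. Hence $\bar V_h(y,z)$ has the sign of $b(z)-y$. It is positive for $z<\hat h(y)$ and negative for $z>\hat h(y)$, which identifies the maximizer. ∎

### 5.2 Proofs of Theorem 3.2, Proposition 3.4 and Corollary 3.6

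The main proof uses four lemmas, which are stated and proved directly after it.

**Proof of Theorem 3.2.** Lemmas 5.3 and 5.4 give (i), (iii), the admissibility of $(c^*,\pi^*)$ and the formula for $X^*$. It remains to prove optimality and uniqueness.

Let $(c,\pi)\in\mathcal A(x)$ with $J(c)>-\infty$, so that its reference process $H$ is finite. With $m^*:=m(y^*)$,

$$\begin{aligned}
r\big(J(c)-xy^*\big)&\le\big\langle U(c-\lambda H)-Y^*c\big\rangle&&\text{by (2.3)}\\
&\le\big\langle V(Y^*,H)\big\rangle&&\text{since }0\le c\le H\\
&\le\big\langle\bar V(m^*,H)\big\rangle&&\text{by Lemma 5.2}\\
&\le\big\langle\bar V(m^*,H^*)\big\rangle&&\text{by Proposition 3.1}\\
&=r\,v(y^*,h)&&\text{by Lemma 5.1.}
\end{aligned}$$

The last quantity is finite, since $-A(h)/\beta\le\bar V(m^*,h)\le\bar V(m^*,H^*)\le0$.

For $c=c^*$, all four inequalities are equalities. The first is one by the choice of $y^*$, and the second and fourth by construction. The third is one by Lemma 5.1, because $H^*_t$ is a function of $m^*_t$. Thus $J(c^*)=v(y^*,h)+xy^*=u(x,h)$.

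If $c$ is any optimal plan, equality holds throughout. The maximizers are unique, so the fourth line forces $H=H^*$ a.e., and the second then forces $c=c^*$ a.e. ∎

The first lemma is the classical Wiener–Hopf factorization for Brownian motion with drift; see Kyprianou [11, Chapter 6]. We include a proof. Let $\eta$ be independent of $\xi$, with $\mathbb P(\eta\le s)=s^{p-1}$ for $0<s\le1$.

**Lemma 5.1.** *If $\Phi$ is a Borel function that is bounded or of one sign, then*

$$\big\langle\Phi\big(Y(y),m(y)\big)\big\rangle=\mathbb E\,\Phi(y\eta\xi,\,y\eta).$$

*Proof.* Let $f$ be bounded and continuous, and put $w(y):=\mathbb E\bar f(y\eta)$. Then

$$\bar f(y)=py^p\int_y^\infty f(j)j^{-p-1}dj,\qquad w(y)=(p-1)y^{1-p}\int_0^y\bar f(j)j^{p-2}dj.$$

Differentiation gives $y\bar f'=p(\bar f-f)$ and $yw'=(p-1)(\bar f-w)$. Hence $y^2w''=p(p-1)(w-f)$. By Itô's formula,

$$e^{-rt}w(Y_t)+r\int_0^te^{-rs}f(Y_s)\,ds$$

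is a bounded martingale.

For $0<k\le y$, let $\tau$ be the first time that $Y$ hits $k$. Stopping the martingale $e^{-rt}Y_t^{1-p}$, which is bounded up to $\tau$, gives $\mathbb Ee^{-r\tau}=(k/y)^{p-1}$. Since $\{m_t\le k\}=\{t\ge\tau\}$, we obtain

$$\big\langle f(Y)\mathbf 1_{\{m\le k\}}\big\rangle=\mathbb E\big[e^{-r\tau}\big]w(k)=(p-1)y^{1-p}\int_0^k\bar f(j)j^{p-2}dj=\mathbb E\big[f(y\eta\xi)\mathbf 1_{\{y\eta\le k\}}\big].$$

These test functions determine the joint law. ∎

The next inequality takes the place of the invalid step described in Remark 3.5.

**Lemma 5.2.** *For every $y>0$ and every finite, nonnegative, nondecreasing adapted process $H$,*

$$\big\langle V(Y(y),H)\big\rangle\le\big\langle\bar V(m(y),H)\big\rangle.$$

*Proof.* Fix $z>0$. Put $f:=V_h(\cdot,z)$, and let $\tau$ be the stopping time $\inf\{t:H_t>z\}$. By Lemma 5.1, $\langle f(Y)\rangle=\langle\bar f(m)\rangle$ for every starting point. Applying this after $\tau$, by the strong Markov property,

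$$\mathbb E\int_\tau^\infty e^{-rt}f(Y_t)\,dt=\mathbb E\int_\tau^\infty e^{-rt}\bar f\Big(\min_{\tau\le s\le t}Y_s\Big)dt\le\mathbb E\int_\tau^\infty e^{-rt}\bar f(m_t)\,dt.$$

The inequality holds because $\bar f$ is nonincreasing and $\min_{\tau\le s\le t}Y_s\ge m_t$. In other words,

$$\big\langle\mathbf 1_{\{H>z\}}V_h(Y,z)\big\rangle\le\big\langle\mathbf 1_{\{H>z\}}\bar V_h(m,z)\big\rangle.$$

Integrate over $z\in(0,\infty)$ and use $V(\cdot,0)=\bar V(\cdot,0)=-1/\beta$. Fubini's theorem applies, possibly with the value $-\infty$, because both integrands are bounded above by the integrable function $a(z)$. ∎

**Lemma 5.3.** *For $y>0$, the process $H^y$ is continuous and is the reference process of $c^y$. Moreover $Y(y)\ge b(H^y)$, and almost surely the support of $dH^y$ is $\mathcal Z:=\{t:Y_t(y)=b(H^y_t)\}$.*

*Proof.* We drop $y$ from the notation. By definition,

$$b(H_t)=b(h)\wedge m_t.$$

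So $H$ is continuous and nondecreasing, $Y\ge b(H)$, and $H$ is locally constant off $\mathcal Z$.

Clearly $c\le H$. If $H_t>h$, choose $s\le t$ with $Y_s=m_t$. Then $H_s=H_t$ and $Y_s=b(H_s)<a(H_s)$, so $c_s=H_t$. Hence $H_t=h\vee\sup_{s\le t}c_s$.

For rational $s\ge0$, let $\tau_s$ be the first time in $\mathcal Z\cap[s,\infty)$. By the strong Markov property, $Y$ almost surely takes values below $Y_{\tau_s}$ immediately after $\tau_s$, so $H$ increases there. Every relatively open interval of $[0,\infty)$ that meets $\mathcal Z$ contains some $\tau_s$. Thus $\mathcal Z$ is the support of $dH$. ∎

**Lemma 5.4.** *The function $g(\cdot,h)$ is a decreasing bijection of $(0,\infty)$, and $\mathbb E\int_0^\infty M_tc^y_t\,dt=g(y,h)$. The pair $\big(c^y,\pi^\dagger(Y(y),H^y)\big)$ belongs to $\mathcal A(g(y,h))$, with wealth $g(Y(y),H^y)$. For $y\ge b(h)$,*

$$\pi^\dagger(y,h)=p\,\frac{\mu-r}{\sigma^2}\Big(g(y,h)-\frac{\tilde c(y,h)}r\Big)>0. \tag{5.1}$$

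*Proof. Step 1: the cost.* Put $\gamma(k):=\tilde c(k,h\vee\hat h(k))$. Since $\mathbb E[\xi c^\dagger(k\xi,z)]=\frac p{p-1}\tilde c(k,z)$, Lemma 5.1 gives

$$\mathbb E\int_0^\infty M_tc_t^y\,dt=\frac{\langle Y(y)c^y\rangle}{ry}=\frac p{r(p-1)}\,\mathbb E\big[\eta\,\gamma(y\eta)\big]=g(y,h).$$

This is finite, because $\gamma\le h+\hat h$ and $b<a$ implies $\hat h(k)\le\ln^+(1/k)/((1-\lambda)\beta)$.

The function $\gamma$ is continuous and nonincreasing, and it vanishes on $[A(h),\infty)$. Also $\gamma(0+)\ge\tilde c(0+,z)=z$ for every $z$, so $\gamma(0+)=\infty$. By (3.6), $rg(y,h)$ is a weighted average of $\gamma$ over $(0,y)$. Therefore

$$rg(y,h)>\gamma(y)\ge0,\qquad yg_y=p\Big(\frac\gamma r-g\Big)<0. \tag{5.2}$$

Thus $g(0+,h)=\infty$. For $y\ge A(h)$, $g(y,h)$ is a constant multiple of $y^{-p}$ and tends to $0$. So $g(\cdot,h)$ is a decreasing bijection.

*Step 2: the wealth equation.* Writing $\tilde c(y,h)=(p-1)y^{p-1}\int_y^\infty c^\dagger(k,h)k^{-p}dk$ shows that

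$$y\tilde c_y=(p-1)(\tilde c-c^\dagger). \tag{5.3}$$

Let $\phi(s):=(1\wedge s)^{p-1}$, so that $(p-1)\int_1^\infty\mathbf 1_{\{ys<K\}}s^{-p}ds=1-\phi(y/K)$. Differentiating (3.5) under the integral sign and using (3.1), we get

$$-y\tilde c_y=\frac{\phi(y/a)-\phi(y/A)}\beta,\qquad\tilde c_h=1-(1-\lambda)\phi(y/a)-\lambda\phi(y/A)\in[0,1]. \tag{5.4}$$

In particular, $\tilde c$ is $C^1$. For all $y>0$ and $h\ge0$, define

$$G(y,h):=\frac p{ry^p}\left(\int_0^y\tilde c(k,h)k^{p-1}dk+\int_h^\infty N(z)\,dz\right),\qquad N(z):=\int_0^{b(z)}\tilde c_h(k,z)k^{p-1}dk.$$

The function $N$ is continuous and integrable, as $0\le N\le a^p/p$. Since

$$\gamma(k)=\tilde c(k,h)+\int_h^\infty\mathbf 1_{\{k<b(z)\}}\tilde c_h(k,z)\,dz,$$

we have $G=g$ on $\{y\ge b(h)\}$. The function $G$ is $C^2$ in $y$ and $C^1$ in $h$, with

$$yG_y=p\Big(\frac{\tilde c}r-G\Big),\qquad G_h=\frac p{ry^p}\int_{b(h)}^y\tilde c_h(k,h)k^{p-1}dk. \tag{5.5}$$

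Differentiating the first identity and using (5.3) yields $y^2G_{yy}+2yG_y=p(p-1)(G-c^\dagger/r)$. Equivalently,

$$\tfrac12\kappa^2y^2G_{yy}=rG-c^\dagger-\kappa^2yG_y.$$

Let $X_t:=G(Y_t,H^y_t)$. By Lemma 5.3 and (5.2), $X_t=g(Y_t,H_t^y)>0$. Also $X_0=g(y,h\vee\hat h(y))=g(y,h)$, because $\hat h(k)\ge\hat h(y)$ for $k\le y$.

By (5.5), $G_h$ vanishes at $y=b(h)$, so Lemma 5.3 gives $G_h\,dH^y=0$. Itô's formula now reads

$$dX_t=\big(rX_t-c_t^y-\kappa^2Y_tG_y\big)dt-\kappa Y_tG_y\,dW_t.$$

This is (2.1) with $\pi_t=-\frac{\mu-r}{\sigma^2}Y_tG_y(Y_t,H^y_t)$. Both controls are continuous and adapted, so the pair is admissible.

*Step 3: the closed form.* It remains to check that $-\frac{\mu-r}{\sigma^2}yG_y$ equals (3.7). Then (5.1) follows from (5.5) and (5.2). Integration by parts in (5.5) gives

$$-yG_y=\frac p{ry^p}\int_0^y\big(-k\tilde c_y(k,h)\big)k^{p-1}dk+\frac{p^2}{ry^p}\int_h^\infty N(z)\,dz.$$

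Since $\psi(s)=ps^{-p}\int_0^s\phi(j)j^{p-1}dj$, (5.4) shows that the first term is $\big(\psi(y/a)-\psi(y/A)\big)/(r\beta)$.

For $k\le b(z)$, (5.4) gives $\tilde c_h(k,z)=1-\omega(z)(k/a(z))^{p-1}$. Integrating, and eliminating $\omega\theta^p$ by (3.4), we find

$$N=a^p\Big(\frac{\theta^p}p-\frac{\omega\,\theta^{2p-1}}{2p-1}\Big)=\frac{p-1}{p(2p-1)}\,a^p\theta^{p-1}\big(p(1-\lambda)-(p-1)\theta\big).$$

So the second term is $p(p-1)D(h)y^{-p}$, as required. ∎

**Proof of Proposition 3.4.** The argument of Lemma 5.3, with $(1-\lambda)a$ in place of $b$, shows that $H^\circ$ is the reference process of $c^\circ$. Suppose that $J(c^\circ)=u(x,h)$. By Theorem 3.2(ii), $c^\circ=c^*$ and $H^\circ=H^*$ a.e.

By Lemma 5.1, the pair $(Y(y),m(y))$ has a positive density on $\{0<m<y\wedge Y\}$. Hence the set

$$\big\{m(y)<1-\lambda,\ \ 1<Y(y)<A\big(\hat h^\circ(m(y))\big)\big\}$$

has positive measure. On it $0<c^\circ<H^\circ$, and therefore $0<c^*<H^*$ a.e. Both plans are then given by the formula of Region II:

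$$\lambda H^\circ-\tfrac1\beta\ln Y(y)=\lambda H^*-\tfrac1\beta\ln Y(y^*).$$

This forces $y=y^*$.

Finally, $b<(1-\lambda)a$ implies $\hat h^\circ(k)>\hat h(k)>h$ for $k<b(h)$. Thus $H^\circ>H^*$ on $\{m(y)<b(h)\}$, which has positive measure. This is a contradiction. ∎

**Proof of Corollary 3.6.** We have $X_t^*=g(Y_t^*,H_t^*)$, and $g(\cdot,h)$ is a decreasing bijection. It carries the thresholds $A(h)$, $a(h)$ and $b(h)$ to the three wealth thresholds. The claims follow from (3.1), Theorem 3.2(iii) and (5.1). ∎
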